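# Survival Is Learned Faster than Reward: Minimax Rates for Offline RL with Wrong Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Misra, Kolobov and Cheng proved that pessimistic offline reinforcement learning (RL) tends to stay inside the data support, and that it learns a good policy from wrong rewards when the data are positively biased. Their theorem is asymptotic and assumes a sensitivity condition. Combined with their finite-sample bounds, it gives a rate of $n^{-1/4}$ at best. We remove the sensitivity condition and determine the minimax rates.

Let $H$ be the effective horizon. Let $\omega$ be the concentrability coefficient times the statistical dimension, divided by the sample size $n$. We give an algorithm whose discounted probability of leaving the support is $O(H\omega)$ for any reward labels. Up to the bias parameters, its regret in the true reward is $O(\min\{\sqrt{H^3\omega},H^3\omega/\rho\})$, where $\rho$ is the radius of a ball around the label reward on which the bias holds. This becomes $O(H^2\omega)$ if the bias holds for a constant reward. Lower bounds match these rates up to constants for finite model classes, and up to a logarithm for tabular problems. We also show that the algorithm's need for a coverage bound is unavoidable.

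## 1 Introduction

An offline RL agent can behave well after training on rewards that are zero, random or reversed. Li et al. [1] explained this with two ingredients. Pessimism makes the agent approximately solve a constrained MDP whose constraint is to remain in the data support. They call this a *survival instinct*. If the approximate solutions of that problem are good for the real task, the data have a *positive bias*, and the wrong labels do little harm.

Their main theorem [1, Theorem 2] bounds the probability of leaving the support by
$$\iota=\zeta+\kappa(\zeta)+o(1),$$
and the true regret by $\epsilon+O(\iota)$. Here $1/\zeta$ sets the level of pessimism, $\kappa$ is a sensitivity function assumed to vanish at zero, and $\epsilon$ measures the bias. The $o(1)$ term grows with the level of pessimism. For the algorithms analyzed in [1], which are all treated in the tabular case, it is at best of order $n^{-1/2}/\zeta$. So the theorem certifies no more than $n^{-1/4}$.

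We find the correct rates. In the table, $\omega\asymp C\log(|\mathcal P|+|\mathcal Z|)/n$ for a class $\mathcal P$ of models and a class $\mathcal Z$ of supports, where $C$ is the concentrability coefficient. For tabular problems with deterministic comparators, $\omega=\tilde O(C|\mathcal S|/n)$.

| Quantity | From [1] | This paper (upper and lower bound) |
|---|---|---|
| Leaving the support | $n^{-1/4}$ | $H\omega$ |
| True regret, general reward class | $n^{-1/4}$ | $\sqrt{H^3\omega}$ |
| True regret, class contains a $\rho$-ball around the labels | $n^{-1/4}$ | $\min\{\sqrt{H^3\omega},H^3\omega/\rho\}$ |
| True regret, class contains a constant | $n^{-1/4}$ | $H^2\omega$ |

One algorithm attains every row. It knows neither the reward class nor $\rho$, and no sample is marked as a violation.

The results have two implications. First, survival is learned at rate $1/n$ while the label regret keeps its minimax rate $n^{-1/2}$. Second, data that tolerate a fixed amount of reward error also tolerate estimation error, and the true regret then falls at rate $1/n$. Appendix B compares these results with earlier work.

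## 2 Background

**Notation.** The task is an MDP $(\mathcal S,\mathcal A,r,P,\gamma)$ with measurable $\mathcal S$, finite $\mathcal A$, reward $r\in[0,1]$ and known initial distribution $d_0$. Put $H=1/(1-\gamma)$. We write $V_f^\pi$ for the discounted return of $\pi$ from $d_0$ under a reward $f$, and $d^\pi$ for its normalized occupancy. Thus $V_f^\pi=H\,\mathbb E_{d^\pi}f$. Let $V_r^*=\sup_\pi V_r^\pi$. For a function of the state, $f(d_0)=\mathbb E_{d_0}f$. The letter $c$ denotes universal constants.

The data are $n$ independent tuples $(s_i,a_i,\tilde r_i,s_i')$ with $(s_i,a_i)\sim\mu$ and $s_i'\sim P(\cdot|s_i,a_i)$. The label $\tilde r_i\in[-1,1]$ may be random, and has conditional mean $\tilde r(s_i,a_i)$. The true reward is never observed.

Let $Z$ be the support of $\mu$. Any measurable set with $\mu(Z)=1$, such as a safe set, will also do. Put $c_\mu=\mathbf 1_{Z^c}$, let $T$ be the first time that $(s_t,a_t)\notin Z$, and define
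$$\mathrm{Exit}(\pi)=\mathbb E_\pi\gamma^T=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(T\le t).$$
This dominates the safety measure of [1]. It satisfies $\mathrm{Exit}(\pi)\le V^\pi_{c_\mu}\le H\,\mathrm{Exit}(\pi)$.

The constrained MDP $\mathcal C_\mu(r')$ maximizes $V_{r'}^\pi$ subject to $V^\pi_{c_\mu}=0$. A policy is *$\zeta$-optimal* for it if its return is at least the optimum minus $\zeta$ and $V^\pi_{c_\mu}\le\zeta$. The next definition is that of [1], with its implicit constant named $L$.

**Definition 1 (Positive bias).** Let $\tilde{\mathcal R}$ be a class of rewards with values in $[-1,1]$. The data have *$(\epsilon,L)$-positive bias* on $\tilde{\mathcal R}$ if, for all $r'\in\tilde{\mathcal R}$ and $\zeta\ge0$, every $\zeta$-optimal policy $\pi$ of $\mathcal C_\mu(r')$ satisfies $V_r^*-V_r^\pi\le\epsilon+L\zeta$.

**Assumption.** We work in one of two settings. In each, the learner knows the coverage bound, and $\delta\in(0,1)$ is the failure probability.

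- **(M) Model classes.** The conditional law of $(\tilde r_i,s_i')$ given $(s_i,a_i)$ belongs to a known finite class $\mathcal P$, and $Z$ belongs to a known finite class $\mathcal Z$. A policy is *covered* if $d^\pi\le C\mu$. Set $x=\log((|\mathcal P|+|\mathcal Z|)/\delta)$ and $\omega=65Cx/n$.
- **(T) Tabular.** The state space is countable. A policy is *covered* if $\sum_{s,a}d^\pi(s,a)/\mu(s,a)\le D$, with $0/0=0$. Set $x=c_0\log(2nH|\mathcal A|/\delta)$ for a large universal $c_0$, and $\omega=14Dx/n$.

In (T), a deterministic policy with $d^\pi\le C\mu$ is covered with $D=C|\mathcal S|$.

## 3 How Quickly Wrong Rewards Yield a Good Policy

**Theorem 1 (Informal).** *Suppose that some policy is covered. With probability $1-\delta$, Algorithm 1 returns a policy with $\mathrm{Exit}(\hat\pi)=O(H\omega)$. Suppose also that the data have $(\epsilon,L)$-positive bias on the ball of radius $\rho\ge0$ around $\tilde r$, and that the corresponding constrained MDPs have covered solutions. Then*
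$$V_r^*-V_r^{\hat\pi}\le\epsilon+O\big(L\min\{\sqrt{H^3\omega},\,H^3\omega/\rho\}\big).$$

The formal statement and its proof are in Appendix C.

### 3.1 Intuition

Suppose that we penalize uncertain state-action pairs with weight $\lambda$, and treat $H$ as a constant. A policy that gambles on leaving the support gains $O(1)$ reward, so the exit probability is about $1/\lambda$. A covered comparator also meets uncertain pairs, with probability about $\omega$, so the regret bound contains $\lambda\omega$. No fixed $\lambda$ makes both terms of order $\omega$.

We instead give the learner an uncertainty budget that is a constant multiple of what a covered policy needs, and take $\lambda$ to be the Lagrange multiplier of that budget. When $\lambda$ is large, the learner spends the whole budget, so it pays a larger penalty than the comparator. This surplus cancels all terms proportional to $\lambda$, including those caused by model error.

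### 3.2 Survival on a Budget

The algorithm starts from a *model estimate*. This consists of a reward $\hat r\in[-1,1]$, a kernel $\hat P$, and uncertainty functions $\alpha_1,\dots,\alpha_J:\mathcal S\times\mathcal A\to[0,1]$. Appendix D constructs them in both settings. If $H\omega>1$, all our bounds are trivial and any policy may be returned.

**Algorithm 1.** Put $K=10^4$, $\beta=H\omega$, $B=10K\beta$ and $\tau=\omega/\log(|\mathcal A|+1)$.

1. Add a terminal action $\mathsf{quit}$, with $\hat r(s,\mathsf{quit})=-H$, $\alpha_j(s,\mathsf{quit})=1/K$ and $(\hat Pf)(s,\mathsf{quit})=0$ for all $f$.
2. For $y\in\mathbb R_+^J$, let $(Q_y,V_y)$ be the unique bounded solution of
$$Q_y=\hat r-K\sum_jy_j\alpha_j+\gamma\hat PV_y,\qquad V_y(s)=\tau\log\sum_{a\in\mathcal A\cup\{\mathsf{quit}\}}e^{Q_y(s,a)/\tau}.$$
Let $\pi_y(a|s)=e^{(Q_y(s,a)-V_y(s))/\tau}$.
3. Choose $y\in\mathbb R_+^J$ to minimize $V_y(d_0)+B\|y\|_1$ subject to $H\le\|y\|_1\le H/\omega$.
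4. Return the stationary policy $\hat\pi$ obtained from $\pi_y$ by replacing $\mathsf{quit}$ with a fixed action in $\mathcal A$.

Step 3 is a convex problem. In (T) we have $J=1$, so it is a search over a single level of pessimism.

### 3.3 Positive Bias Absorbs Estimation Error

The Bellman error of the estimated model acts as a perturbation of the reward. We move up to $\rho$ of this error into the reward itself. The result is a reward $r'$ in the $\rho$-ball around $\tilde r$, and positive bias applies to it. What remains of an error $\Delta$ is at most $\Delta^2/(4\rho)$, which has order $1/n$ on average. The reward $r'$ appears only in the proof.

Positive bias on a ball, or for a constant, is common in the examples of [1]. Their imitation and length-bias conditions give positive bias on the class of all bounded rewards.

### 3.4 Summary

The two qualitative conclusions of [1] now have sharp rates. Safety holds at rate $H\omega$, whatever the labels. The learner is near-optimal if the labels are correct, with regret $O(\sqrt{H^3\omega})$, or if the data are positively biased.

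Separately, Proposition 2 removes the sensitivity condition from the original theorem, for every algorithm that the theorem covers.

## 4 Lower Bounds

In this section $\gamma\ge1/2$ and $C\ge12$. The proofs are in Appendix E.

**Theorem 2.** *Let $d\ge1$ and $\omega_0=Cd/n\le1/H$. There are two families of instances with $d+2$ states and two actions. Each has $|\mathcal P|=2^d$ and $|\mathcal Z|=1$. In each, every policy with $V^\pi_{c_\mu}=0$ is covered in (M) with constant $C$, and in (T) with $D=2Cd$. For every algorithm, each family contains an instance on which the following holds with probability at least $1/7$.*

1. *In the first family, the data have $(0,1)$-positive bias on all rewards with values in $[-1,1]$. Yet $\mathrm{Exit}(\hat\pi)\ge cH\omega_0$ and $V_r^*-V_r^{\hat\pi}\ge cH^2\omega_0$.*
2. *In the second family, for any prescribed $\rho\in[0,1/32]$, the data have $(0,4)$-positive bias on the $\rho$-ball around $\tilde r$. Yet $V_r^*-V_r^{\hat\pi}\ge c\min\{\sqrt{H^3\omega_0},H^3\omega_0/\rho\}$.*

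For $\delta=1/10$, we have $\omega\asymp\omega_0$ in (M) and $\omega=\tilde O(\omega_0)$ in (T). So the rates match.

The next result shows that the budget cannot be inferred from the data. An algorithm that is prepared for coverage $C$ must accept exit probability of order $HC/n$, even when the actual coverage is good.

**Proposition 1.** *Let $CH\le4n$. There are a four-state MDP, labels $\tilde r$ and data distributions $\mu_0,\mu_1$ with the following properties. Every policy satisfies $d^\pi\le C\mu_1$. Every policy that stays in the support of $\mu_0$ satisfies $d^\pi\le6\mu_0$, and such policies exist. If an algorithm has label regret at most $H/8$ with probability at least $3/4$ under $\mu_1$, then under $\mu_0$ it has $\mathrm{Exit}(\hat\pi)\ge HC/(16n)$ with probability at least $1/2$.*

For example, suppose that an algorithm guarantees label regret $R\sqrt{C/n}$ for all $C$ at once. This is the usual form of a guarantee for a fixed level of pessimism. Taking $C=nH^2/(64R^2)$, when this lies in the permitted range, gives exit probability at least $H^3/(1024R^2)$. That quantity does not decrease with $n$ unless $R$ grows.

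## 5 Concluding Remarks

Staying in the support is statistically easier than maximizing reward, and one policy can achieve the optimal rate for both. For positively biased data, the size of the tolerated reward class determines how much of this speed passes to the true regret.

## References

[1] A. Li, D. Misra, A. Kolobov, C.-A. Cheng. Survival instinct in offline reinforcement learning. NeurIPS 2023. arXiv:2306.03286.

[2] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS 2021.

[3] G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024.

[4] M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR 2022.

[5] Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

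[6] X. Wang, Q. Cui, S. S. Du. On gap-dependent bounds for offline reinforcement learning. arXiv:2206.00177.

[7] Y. Hu, N. Kallus, M. Uehara. Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479.

[8] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS 2020.

[9] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.

[10] K. Hong, Y. Li, A. Tewari. A primal-dual-critic algorithm for offline constrained reinforcement learning. arXiv:2306.07818.

[11] R. Xue, L. Yuan, K. Cheng, J.-W. Yang, Y. Yu. Model-based proactive cost generation for learning safe policies offline with limited violation data. arXiv:2605.01356.

[12] T. Yu et al. MOPO: Model-based offline policy optimization. NeurIPS 2020.

[13] R. Kidambi, A. Rajeswaran, P. Netrapalli, T. Joachims. MOReL: Model-based offline reinforcement learning. NeurIPS 2020.

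[14] C. Lu et al. Revisiting design choices in offline model-based reinforcement learning. arXiv:2110.04135.

[15] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[16] A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT 2020.

[17] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. Theoretical Computer Science, 2009.

## A Limitations

The sharp rates are proved for Algorithm 1. For existing algorithms we obtain only Proposition 2. Algorithm 1 needs $d_0$ and a coverage bound. In (M) it enumerates version spaces, which may be expensive. The constants are large, and we report no experiments. The lower bounds are for constant $L$ and for the parameter ranges stated in Section 4.

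## B Related Work

**Offline RL with correct rewards.** The tabular minimax rate $\sqrt{H^3C|\mathcal S|/n}$ is due to [3], following [2]. Model classes are treated in [4, 5]. The second-order bound of [5] has order $1/n$ for a single known objective whose return has zero variance under the comparator. Our problem has two objectives, and one of them, the support, must itself be learned. We obtain the $1/n$ rate for that objective together with the optimal rate for the other.

**Fast rates.** Action gaps and margin conditions give fast rates when the rewards are correct [6, 7]. Our clipping step adapts the deficit thresholding of [6], which also views a pessimistic policy as optimal for a modified reward. We assume no action gap. Our threshold comes from the reward class, and the clipping must be compatible with a multiplier as large as $H/\omega$.

**Imitation.** A rate of order $H^2|\mathcal S|/n$ is known for tabular expert data [8, 2]. Our first lower bound uses the unseen-state idea from that literature. Fast rates for finite classes of supports are known for contextual bandits with correct demonstrations [9]. Here the data may come from poor policies, and an action inside the support may force a later exit.

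**Constrained offline RL.** Guarantees such as [10] use a given cost function and Slater's condition. Our constraint is unobserved and has no strictly feasible point. Learning from data without violations is studied in [11], using a description of the constraint.

**Techniques.** Uncertainty penalties come from [12], and a penalized halting state from [13]. Tuning a penalty against an uncertainty constraint has been used as a heuristic [14]. We also use total-variance arguments [15], the Hellinger mean-to-variance inequality used in [5], and the leave-one-out construction of [16, 3]. What is new is the cancellation of the terms proportional to the multiplier, and the rates that follow from it.

## C Technical Details of Section 3

### C.1 Definitions

Fix the vector $y$ selected by Algorithm 1. Write $V=V_y$, $Q=Q_y$, $\lambda=\|y\|_1$ and $\ell=K\sum_j(y_j/\lambda)\alpha_j$. Let $U_j$ be the bounded solution of
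$$U_j(s)=\mathbb E_{a\sim\pi_y(s)}[K\alpha_j+\gamma\hat PU_j](s,a).$$
Put $\bar U=\sum_j(y_j/\lambda)U_j$ and $u=\max_jU_j(d_0)$.

For an index $*$, define
$$f_1=\frac{2H-V}{4\lambda},\quad f_2=\frac{(-H-V)_+}{\lambda},\quad f_3=\frac{\bar U}4,\quad f_4=\min\Big\{\frac{16U_*}K,1\Big\},\quad f_5=\frac{(V+H)_+}{3H}.$$
Lemma 1 shows that these functions take values in $[0,1]$.

**Definition 2.** The model estimate is *valid* if, for some index $*$, the function $\alpha=\alpha_*$ has three properties on $\mathcal S\times\mathcal A$:

- $\alpha=1$ outside $Z$;
- $|\hat r-\tilde r|\le2\sqrt\alpha$;
- for every $f\in\{f_i,f_i^2:1\le i\le5\}$,
$$|(\hat P-P)f|\le\sqrt{\alpha\operatorname{Var}_{\hat P}f}+\alpha.\tag{1}$$

Let $\Pi_\omega$ be the set of policies with $\mathbb E_{d^\pi}\alpha_j\le\omega$ for all $j$.

For the analysis we add a second terminal action $\mathsf{cut}$, with
$$\hat r(s,\mathsf{cut})=-H,\qquad \alpha(s,\mathsf{cut})=1/16,\qquad \ell(s,\mathsf{cut})=4.$$
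Let $\mathcal A^+=\mathcal A\cup\{\mathsf{quit},\mathsf{cut}\}$. At terminal actions, $Pf$, $\hat Pf$ and $\operatorname{Var}_{\hat P}f$ are all zero. We extend $Q=\hat r-\lambda\ell+\gamma\hat PV$ to $\mathcal A^+$.

For a policy $\nu$ on $\mathcal A^+$, run it in the **true** MDP until the time $\sigma\le\infty$ of its first terminal action. Write
$$\langle g\rangle_\nu=\mathbb E\sum_{t=0}^{\sigma}\gamma^tg(s_t,a_t),\qquad m_\nu=\langle\alpha\rangle_\nu,\qquad l_\nu=\langle\ell\rangle_\nu.$$
Then $\langle1\rangle_\nu\le H$. For every bounded $f$, telescoping gives
$$f(d_0)=\langle f-\gamma Pf\rangle_\nu.\tag{2}$$
Every $\pi\in\Pi_\omega$ has $m_\pi\le\beta$ and $l_\pi\le K\beta$.

### C.2 Formal Statements

**Theorem 3 (Main result).** *Consider (M) or (T), and suppose that some policy is covered. With probability at least $1-\delta$, the output of Algorithm 1 satisfies all of the following.*

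*(a) $\mathrm{Exit}(\hat\pi)\le cH\omega$ and $V_{c_\mu}^{\hat\pi}\le cH^2\omega$. Also, $V^\pi_{\tilde r}-V^{\hat\pi}_{\tilde r}\le c\sqrt{H^3\omega}$ for every covered $\pi$.*

*(b) Suppose that the data have $(\epsilon,L)$-positive bias on $\tilde{\mathcal R}$, and let $\rho\ge0$. Suppose that every $r'$ with $\|r'-\tilde r\|_\infty\le\rho$ belongs to $\tilde{\mathcal R}$, and that $\mathcal C_\mu(r')$ has a covered solution for each such $r'$. Then, with the convention $1/0=\infty$,*
$$V_r^*-V_r^{\hat\pi}\le\epsilon+cL\min\{\sqrt{H^3\omega},\,H^3\omega/\rho\}.$$

*(c) If the data have $(\epsilon,L)$-positive bias on a class containing a constant reward, then $V_r^*-V_r^{\hat\pi}\le\epsilon+cLH^2\omega$.*

The coverage condition in (b) is a quantitative form of the one in [1], which asks for a concentrable solution for every reward in the class. For $\rho=0$, it concerns one policy. Parts (a) and (c) need only one covered policy, which need not be optimal for anything.

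We next strengthen the original theorem in its own framework, with arbitrary state and action spaces. In [1], an algorithm is *$R$-admissible* if, with high probability,
$$V^\pi_{\bar r}-V^{\hat\pi}_{\bar r}\le\mathcal E(\pi,\mu)$$
for all $\pi$ and all $\bar r$ that have values in $[-R,1]$ and equal $\tilde r$ on $Z$. Here $\mathcal E(\pi,\mu)=o(1)$ for concentrable $\pi$.

Let $\pi^\dagger$ solve $\mathcal C_\mu(\tilde r)$. Let $K_0$ be an upper bound on $\sup_\pi V^\pi_{\tilde r}-V^{\pi^\dagger}_{\tilde r}$, which is the supremum of their sensitivity function $\kappa$. One may always take $K_0=2H$.

**Proposition 2.** *For $\zeta>0$, a $(K_0/\zeta+2)$-admissible algorithm returns, with high probability, a $(\zeta+\mathcal E(\pi^\dagger,\mu))$-optimal policy for $\mathcal C_\mu(\tilde r)$. Hence [1, Theorem 2] holds with $\iota=\zeta+o(1)$, without assuming that $\kappa(\zeta)\to0$.*

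*Proof.* This is the standard penalty argument. Write $\mathcal E=\mathcal E(\pi^\dagger,\mu)$. Admissibility with $\bar r=\tilde r-(K_0/\zeta+1)c_\mu$ gives
$$V_{\tilde r}^{\pi^\dagger}-V_{\tilde r}^{\hat\pi}+(K_0/\zeta+1)V^{\hat\pi}_{c_\mu}\le\mathcal E.$$
So the label regret is at most $\mathcal E$, and $V^{\hat\pi}_{c_\mu}\le(K_0+\mathcal E)/(K_0/\zeta+1)\le\zeta+\mathcal E$. Now apply Definition 1 and $\mathrm{Exit}(\hat\pi)\le V^{\hat\pi}_{c_\mu}$. ∎

### C.3 Survival on a Budget

Throughout Sections C.3 and C.4, $\beta\le1$. Lemma 1 holds for any model estimate. All later statements in these two sections assume that the estimate is valid and that $\Pi_\omega\ne\emptyset$.

**Lemma 1.** *The following hold.*

1. *$\max_{a\in\mathcal A^+}Q(s,a)\le V(s)\le\mathbb E_{a\sim\pi_y(s)}Q(s,a)+\omega$.*
2. *$V\ge-H-\lambda$ and $V+\lambda\bar U\le2H$. In particular, $V\le2H$ and $0\le\bar U\le4$.*
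3. *$\bar U(d_0)=u$. If $\lambda<H/\omega$, then $u\le B$. If $\lambda>H$, then $u\ge B$.*
4. *For all $s$ and all $a\in\mathcal A^+$,*
$$f_1(s)\le\Big[\frac3{4\lambda}+\ell+\gamma\hat Pf_1\Big](s,a),\qquad f_2(s)\le[\ell+\gamma\hat Pf_2](s,a).$$

*Proof.* (1) Log-sum-exp dominates each of its terms, and $Q(s,\mathsf{cut})\le Q(s,\mathsf{quit})$. Also, $V(s)$ equals $\mathbb E_{\pi_y}Q$ plus $\tau$ times the entropy of $\pi_y(s)$. That entropy is at most $\log(|\mathcal A|+1)$.

(2) We have $V\ge Q(\cdot,\mathsf{quit})=-H-\lambda$. The bounded function $F=V+\lambda\bar U$ satisfies $F\le\omega+\mathbb E_{\pi_y}[\hat r+\gamma\hat PF]$. Therefore $\sup F\le1+\max\{-H,1+\gamma\sup F\}$, which gives $\sup F\le2H$. Finally, $\lambda\bar U\le3H+\lambda\le4\lambda$.

(3) The soft Bellman operator is smooth, and its derivative in $V$ has norm at most $\gamma$. By the implicit function theorem, $V_y$ is differentiable in $y$. Differentiating its equation gives $\partial V_y/\partial y_j=-U_j$. So the objective in Step 3 has partial derivatives $B-U_j(d_0)$.

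Moving weight between coordinates cannot decrease the objective. Hence $U_j(d_0)=u$ whenever $y_j>0$, and so $\bar U(d_0)=u$. The other two claims follow by scaling $y$ up or down.

(4) For terminal actions, $f_1,f_2\le1\le\ell$. For $a\in\mathcal A$, part 1 gives $V(s)\ge-1-\lambda\ell+\gamma\hat PV$. Since $H-1=\gamma H$,
$$2H-V\le3+\lambda\ell+\gamma\hat P(2H-V),\qquad -H-V\le\lambda\ell+\gamma\hat P(-H-V).$$
Divide the first inequality by $4\lambda$. In the second, take positive parts and divide by $\lambda$. ∎

The next lemma bounds the accumulated model error with no extra factor of $H$.

**Lemma 2.** *Let $f\in\{f_1,\dots,f_5\}$, let $b\ge0$ be a constant, and let $k\ge0$ be a bounded function. Suppose that, for all $s$,*
$$f(s)\le\mathbb E_{a\sim\nu(s)}[(1-\gamma)b+k+\gamma\hat Pf].$$
*Then*
$$\langle\gamma|(\hat P-P)f|\rangle_\nu\le2b\sqrt{m_\nu}+2\sqrt{m_\nu\langle k\rangle_\nu}+4m_\nu.$$

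*Proof.* If $0\le f\le1$ and $f\le z+k$ with $z,k\ge0$, then $f^2\le z^2+2k$. Apply this with $z=\mathbb E_\nu[(1-\gamma)b+\gamma\hat Pf]$, and use Jensen's inequality:
$$f(s)^2\le\mathbb E_\nu[(1-\gamma)b^2+2k+\gamma(\hat Pf)^2].$$
Put $v=\operatorname{Var}_{\hat P}f$. Since $\operatorname{Var}_{\hat P}(f^2)\le4v$, inequality (1) for $f^2$ gives
$$(\hat Pf)^2=\hat Pf^2-v\le Pf^2+2\sqrt{\alpha v}+\alpha-v\le Pf^2+3\alpha-v/2.$$
Applying (2) to $f^2$ now yields
$$0\le b^2+2\langle k\rangle_\nu+3m_\nu-\langle\gamma v\rangle_\nu/2.$$
By (1) for $f$ and Cauchy–Schwarz,
$$\langle\gamma|(\hat P-P)f|\rangle_\nu\le\sqrt{m_\nu\,(2b^2+4\langle k\rangle_\nu+6m_\nu)}+m_\nu.$$
The claim follows from subadditivity of the square root. ∎

**Lemma 3.** *We have $u\le B$.*

*Proof.* By Lemma 1(3), we may assume that $\lambda=H/\omega$. Take $\pi\in\Pi_\omega$. Lemma 1(4), identity (2) and Lemma 2 give
$$f_2(d_0)\le l_\pi+2\sqrt{m_\pi l_\pi}+4m_\pi\le2K\beta.$$
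Also, $\lambda\bar U\le2H-V\le3H+\lambda f_2$. Hence $u\le3\omega+2K\beta\le B$. ∎

Define an auxiliary policy $\hat\nu$ that plays $\mathsf{cut}$ where $f_4=1$ and follows $\pi_y$ elsewhere. We couple it with $\hat\pi$ so that their trajectories agree until $\hat\nu$ takes a terminal action.

**Proposition 3.** *We have $m_{\hat\nu}\le40\beta$ and $\mathrm{Exit}(\hat\pi)\le40K\beta$.*

*Proof.* Put $k(s)=f_4(s)-\mathbb E_{\hat\nu(s)}\gamma\hat Pf_4$. We claim that $k\ge16\,\mathbb E_{\hat\nu}\alpha$. Where $f_4<1$, this follows from the equation for $U_*$ and from $f_4\le16U_*/K$. Where $f_4=1$, both sides equal $1$.

Thus $m_{\hat\nu}\le\langle k\rangle_{\hat\nu}/16$. By (2) and Lemma 2 with $b=0$,
$$f_4(d_0)\ge\langle k\rangle_{\hat\nu}-2\sqrt{m_{\hat\nu}\langle k\rangle_{\hat\nu}}-4m_{\hat\nu}\ge\langle k\rangle_{\hat\nu}/4.$$
With Lemma 3, this gives $m_{\hat\nu}\le f_4(d_0)/4\le4u/K\le40\beta$.

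At time $\min\{T,\sigma\}$, if it is finite, $\hat\nu$ either plays a pair outside $Z$ or takes a terminal action. In both cases $\alpha\ge1/K$. Hence $\mathrm{Exit}(\hat\pi)\le\mathbb E\gamma^{\min\{T,\sigma\}}\le Km_{\hat\nu}$. ∎

### C.4 Absorbing the Estimation Error

**Proposition 4.** *For every $\rho\in[0,1-\|\tilde r\|_\infty]$, there is a reward $r'$ with $\|r'-\tilde r\|_\infty\le\rho$ such that*
$$V_{r'}^\pi-V_{r'}^{\hat\pi}\le c\min\{H\sqrt\beta,\,H^2\beta/\rho\}\qquad\text{for all }\pi\in\Pi_\omega.$$

*Proof.* On $\mathcal S\times\mathcal A$, put
$$\Delta=\hat r-\tilde r+\gamma(\hat P-P)V,\qquad r'=\tilde r+\operatorname{clip}_{[-\rho,\rho]}\Delta,\qquad e=\Delta-\operatorname{clip}_{[-\rho,\rho]}\Delta.$$
At terminal actions, put $r'=-H$ and $e=0$. Then, on all of $\mathcal A^+$,
$$Q=r'+e-\lambda\ell+\gamma PV.\tag{3}$$

*Step 1: the residual.* Define $\Phi(m)=\min\{8H\sqrt m,\,13H^2m/\rho\}$. We show that every policy $\nu$ satisfies
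$$\langle|e|\rangle_\nu\le\Phi(m_\nu)+\lambda(l_\nu/2+48m_\nu).\tag{4}$$

First, $|e|\le2\sqrt\alpha+4\lambda\gamma|(\hat P-P)f_1|$. Apply Lemma 2 to $f_1$, with $b=3H/(4\lambda)$ and $k=\ell$. Together with $\langle\sqrt\alpha\rangle_\nu\le\sqrt{Hm_\nu}$, this gives
$$\langle|e|\rangle_\nu\le8H\sqrt{m_\nu}+\lambda\big(8\sqrt{m_\nu l_\nu}+16m_\nu\big).$$

Second, suppose that $\rho>0$. We have $V=-H+3Hf_5-\lambda f_2$. Inequality (1) gives $|(\hat P-P)f_5|\le\frac32\sqrt\alpha$, so
$$|\Delta|\le7H\sqrt\alpha+\lambda\gamma|(\hat P-P)f_2|.$$
Use $|e|=(|\Delta|-\rho)_+$ and $(z-\rho)_+\le z^2/(4\rho)$, and apply Lemma 2 to $f_2$:
$$\langle|e|\rangle_\nu\le13H^2m_\nu/\rho+\lambda\big(2\sqrt{m_\nu l_\nu}+4m_\nu\big).$$
Since $8\sqrt{ml}\le l/2+32m$, the two bounds imply (4).

*Step 2: the comparator.* Let $\pi\in\Pi_\omega$. Combining $V\ge Q$ with (2), (3) and (4) gives
$$V_{r'}^\pi\le V(d_0)+\Phi(\beta)+\lambda(1.5K+48)\beta.\tag{5}$$

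*Step 3: the learner.* At every state,
$$V\le\mathbb E_{\hat\nu}[Q+112\lambda\alpha]+\omega.$$
Where $f_4<1$, this follows from Lemma 1(1). Where $f_4=1$, the expectation equals $3\lambda-H\ge2H\ge V$.

Since $r'\ge-1$ on $\mathcal A$, no continuation has return below the terminal reward $-H$. The coupling therefore gives $\langle r'\rangle_{\hat\nu}\le V_{r'}^{\hat\pi}$. By (2), (3) and (4),
$$V(d_0)\le V_{r'}^{\hat\pi}+\Phi(m_{\hat\nu})+\beta+\lambda(160m_{\hat\nu}-l_{\hat\nu}/2).\tag{6}$$

*Step 4: cancellation.* Add (5) and (6), and use $m_{\hat\nu}\le40\beta$ and $K=10^4$:
$$V_{r'}^\pi-V_{r'}^{\hat\pi}\le\Phi(\beta)+\Phi(40\beta)+\beta+\lambda\big(2.2K\beta-l_{\hat\nu}/2\big).\tag{7}$$
If $\lambda=H$, the last term is at most $2.2KH\beta$.

If $\lambda>H$, then $\bar U(d_0)\ge B$ by Lemma 1(3). Moreover, $f_3\le\mathbb E_{\hat\nu}[\ell/4+\gamma\hat Pf_3]$. This is an equality where $f_4<1$, and it reads $f_3\le1$ elsewhere. By (2) and Lemma 2,
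$$10K\beta\le\bar U(d_0)\le l_{\hat\nu}+4\sqrt{m_{\hat\nu}l_{\hat\nu}}+16m_{\hat\nu}\le2l_{\hat\nu}+800\beta.$$
Hence $l_{\hat\nu}/2\ge2.48K\beta$, and the last term of (7) is negative.

In both cases, the right side of (7) is at most $c(\Phi(\beta)+H\beta)$. Since $\beta\le1$ and $\rho\le1$, we have $H\beta\le\Phi(\beta)$. ∎

### C.5 Proof of Theorem 3

If $H\omega>1$, all claims follow from $\mathrm{Exit}\le1$ and the fact that every policy is $2H$-optimal. Assume that $H\omega\le1$.

By Lemma 4 or Lemma 5 below, with probability at least $1-\delta$ the estimate is valid and $\Pi_\omega$ contains every covered policy. Work on this event.

Part (a) follows from Proposition 3 and from Proposition 4 with $\rho=0$.

For (b), the ball lies in $\tilde{\mathcal R}$, so $\rho\le1-\|\tilde r\|_\infty$. Take $r'$ from Proposition 4, and take a covered solution of $\mathcal C_\mu(r')$ as the comparator. The reward $r'$ depends on the data. This is harmless, because $\Pi_\omega$ contains all covered policies at once.

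Put $\iota=\min\{\sqrt{H^3\omega},H^3\omega/\rho\}$. Then $H^2\omega\le\iota$, so part (a) and Proposition 4 show that $\hat\pi$ is $c\iota$-optimal for $\mathcal C_\mu(r')$. Definition 1 gives the claim.

For (c), all policies have the same return under a constant reward. Thus $\hat\pi$ is $cH^2\omega$-optimal for that constrained MDP, and Definition 1 applies again. ∎

## D Model Estimates for the Two Settings

### D.1 Model Classes

Represent the members of $\mathcal P$ by conditional densities, and let $p^*$ be the true one. Write $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, which is a function of $(s,a)$.

Let $\hat p$ maximize the log-likelihood $\mathcal L$. Let $\hat r$ and $\hat P$ be its label mean and its next-state marginal. The indices $j$ are the pairs $(p,Z')\in\mathcal P\times\mathcal Z$ such that $\mathcal L(p)\ge\mathcal L(\hat p)-2x$ and $Z'$ contains every observed pair. Set
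$$\alpha_{p,Z'}=\min\{1,\ 4h^2(\hat p,p)+\mathbf 1_{(Z')^c}\}.$$

**Lemma 4.** *In (M), with probability at least $1-\delta$, this estimate is valid and $\Pi_\omega$ contains every covered policy.*

*Proof.* For each $p$,
$$\mathbb E\,e^{(\mathcal L(p)-\mathcal L(p^*))/2}=(1-\mathbb E_\mu h^2(p,p^*)/2)^n.$$
By Markov's inequality, with probability at least $1-|\mathcal P|e^{-x}$, all $p$ satisfy
$$\mathcal L(p)-\mathcal L(p^*)\le2x-n\,\mathbb E_\mu h^2(p,p^*).$$
On this event $p^*$ is retained, and every retained $p$ has $\mathbb E_\mu h^2(p,p^*)\le4x/n$. So $\mathbb E_\mu h^2(\hat p,p)\le16x/n$.

A fixed set $Z'$ with $\mu((Z')^c)>x/n$ contains all observations with probability at most $e^{-x}$. A union bound shows that, with probability at least $1-\delta$, every $j$ satisfies $\mathbb E_\mu\alpha_j\le65x/n$. Every covered policy then belongs to $\Pi_\omega$.

Take $*=(p^*,Z)$ and $h=h(\hat p,p^*)$. Then $\alpha=1$ outside $Z$, and the other two validity conditions are trivial wherever $\alpha=1$. Elsewhere $4h^2\le\alpha$, and $|\hat r-\tilde r|\le\int|\hat p-p^*|\le2h$.

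For any $f:\mathcal S\to[0,1]$,
$$(P-\hat P)f=\int(f-\hat Pf)\Big[2\sqrt{\hat p}\,(\sqrt{p^*}-\sqrt{\hat p})+(\sqrt{p^*}-\sqrt{\hat p})^2\Big].$$
By Cauchy–Schwarz, the absolute value of this is at most $2h\sqrt{\operatorname{Var}_{\hat P}f}+h^2$. This proves (1). ∎

### D.2 Tabular Problems

Let $N(s,a)$ be the number of observations of $(s,a)$. Let $\hat r$ and $\hat P$ be the empirical estimates, with reward zero and a self-loop at unseen pairs. Take $J=1$ and $\alpha=\min\{1,7x/N\}$.

We use the following empirical Bernstein inequality [17, Theorem 1]. For $N$ i.i.d. variables in $[0,1]$, with probability at least $1-3e^{-x}$, the empirical mean is within $\sqrt{2\hat vx/N}+3x/N$ of the true mean. Here $\hat v$ is the variance of the empirical distribution.

**Lemma 5.** *In (T), if some policy is covered and $H\omega\le1$, then with probability at least $1-\delta$ this estimate is valid and $\Pi_\omega$ contains every covered policy.*

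*Proof.* *Counts and labels.* At most $n$ pairs satisfy $n\mu\ge8x$. By Chernoff's bound, each of them has $N\ge n\mu/2$ except with probability $e^{-x}$. On the intersection of these events, $\alpha\le14x/(n\mu)$ everywhere. So covered policies belong to $\Pi_\omega$.

Pairs outside $Z$ are unseen, so $\alpha=1$ there. From now on, condition on all the $(s_i,a_i)$. This fixes $N$ and $\alpha$. Hoeffding's inequality gives $|\hat r-\tilde r|\le2\sqrt\alpha$ at all observed pairs, except with probability $2ne^{-x}$. At unseen pairs this bound is trivial.

*Leaving one state out.* Since $D\ge1$, we have $\omega\ge1/n$. Hence $\lambda\le Hn$ and $1/\tau\le n\log(|\mathcal A|+1)$. Fix an observed state $s^\circ$ and a parameter
$$z=(\lambda',v',u')\in[H,Hn]\times[-2Hn,2H]\times[0,4].$$
Let $V^z,\pi^z,U^z$ solve the equations for $V_y,\pi_y,U_1$ with $y=\lambda'$ at all states other than $s^\circ$. At $s^\circ$, impose $V^z(s^\circ)=v'$ and $U^z(s^\circ)=u'$.

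These functions are independent of the outcomes observed at $s^\circ$. By Lemma 1(2) and uniqueness of fixed points, $(V,U_1)=(V^z,U^z)$ for the admissible parameter $z=(\lambda,V(s^\circ),U_1(s^\circ))$.

Suppose that $\|z-z'\|_\infty\le\eta$. Contraction shows that the two value functions, and the two $Q$-functions, differ by at most $KH\eta$. The softmax policies then differ by at most $2KH\eta/\tau$ in $\ell_1$ at each state. Since $0\le U^z\le KH$, a second contraction argument gives
$$\|U^z-U^{z'}\|_\infty\le2K^2H^3\eta/\tau.$$
Also, $|V^z|\le2Hn$.

Form $f_1,\dots,f_5$ from $(\lambda',V^z,U^z)$ and truncate them to $[0,1]$. These functions and their squares are Lipschitz in $z$, with a constant polynomial in $n,H,|\mathcal A|$. They therefore have a $1/n$-net in the supremum norm of size $(2nH|\mathcal A|)^{O(1)}$. The net comes from a fixed grid of parameters, so it is independent of the outcomes at $s^\circ$.

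*Concentration.* Apply the empirical Bernstein inequality at each observed pair to each member of the net for its state. There are at most $n$ observed pairs. For large enough $c_0$, all failure probabilities in this proof sum to at most $\delta$.

Means and standard deviations are $1$-Lipschitz in the supremum norm, and $N\le n$. Passing from the net to an actual test function $f$ gives
$$|(\hat P-P)f|\le\sqrt{\frac{2x\operatorname{Var}_{\hat P}f}{N}}+\frac{3x+\sqrt{2x}+2}{N}.$$
Since $x\ge1$, this implies (1) wherever $\alpha<1$. Where $\alpha=1$, (1) is trivial. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 2

Both families have decision states $1,\dots,d$, absorbing states $\mathsf g$ and $\mathsf b$, and actions $\{0,1\}$. They are indexed by $\theta\in\{0,1\}^d$. The initial distribution gives mass $p/d$ to each decision state and mass $1-p$ to $\mathsf g$.

Each pair $(i,a)$ has data mass $q=p/(CHd)$, so the total mass on decision states is at most $1/12$. Every policy satisfies $\sum_ad^\pi(i,a)=Cq$. In each family, the remaining data mass is spread evenly over at most four pairs, so each of those pairs has mass at least $1/5$. Consequently, every policy that stays in the support has
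$$d^\pi\le C\mu\qquad\text{and}\qquad\sum d^\pi/\mu\le Cd+5\le2Cd.$$

Let $W=d^{-1}\sum_i\hat\pi(1-\theta_i\,|\,i)$. Suppose that flipping any one coordinate of $\theta$ changes the law of the data by at most $1/2$ in total variation. The two-point testing bound then gives $\mathbb EW\ge1/4$ for uniform $\theta$. Since $W\le1$, some $\theta$ satisfies $\Pr(W\ge1/8)\ge1/7$.

**First family.** At state $i$, action $\theta_i$ leads to $\mathsf g$ and the other action leads to $\mathsf b$. Put the remaining data mass on $\{\mathsf g\}\times\{0,1\}$. The labels are zero, and $r=1-c_\mu$. Thus $V_r^*-V_r^\pi=V_{c_\mu}^\pi$ for every policy, which proves the bias claim.

Take $p=H\omega_0/4$, so that $q=1/(4n)$. State $i$ is unseen with probability $(1-1/(2n))^n\ge1/2$. This gives the total variation bound. Finally,
$$\mathrm{Exit}(\hat\pi)=\gamma pW,\qquad V_r^*-V_r^{\hat\pi}=\gamma HpW.$$

**Second family.** Put
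$$\eta=\max\{\sqrt{H\omega_0/88},\ 16\rho/H\}\le\tfrac14,\qquad p=\frac{H\omega_0}{88\eta^2}\le1.$$
At state $i$, action $\theta_i$ leads to $\mathsf g$ with probability $1/2+\eta$, and the other action does so with probability $1/2-\eta$. Otherwise the next state is $\mathsf b$. Put the remaining data mass on $\{\mathsf g,\mathsf b\}\times\{0,1\}$, so that $\mu$ has full support. Use deterministic labels $\tilde r=r=\frac12\mathbf 1[s=\mathsf g]$.

The true regret is $p\gamma H\eta W$. Suppose that $\|r'-\tilde r\|_\infty\le\rho$. Under $r'$, the optimal values of $\mathsf g$ and $\mathsf b$ differ by at least $H/4$. The wrong action at state $i$ therefore has an optimality gap of at least
$$\gamma H\eta/2-2\rho\ge\gamma H\eta/4.$$
So the regret of any policy under $r'$ is at least a quarter of its true regret. This proves $(0,4)$-positive bias.

Here $q=1/(88n\eta^2)$. The Kullback–Leibler divergence between the two Bernoulli laws is at most $4\eta^2/(1/4-\eta^2)\le22\eta^2$. Flipping one coordinate thus gives a divergence of at most $2nq\cdot22\eta^2=1/2$ between the laws of the data. Pinsker's inequality gives the total variation bound.

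When $W\ge1/8$, the regret is at least
$$\frac{pH\eta}{16}=\frac{H^2\omega_0}{1408\,\eta}\ge c\min\{\sqrt{H^3\omega_0},\,H^3\omega_0/\rho\}.\qquad∎$$

### E.2 Proof of Proposition 1

The states are $\mathsf o,\mathsf z,\mathsf g,\mathsf b$, and the process starts at $\mathsf o$. At $\mathsf o$, action $0$ leads to $\mathsf b$. Action $1$ leads to $\mathsf z$ with probability $\eta=CH/(4n)$, and otherwise to $\mathsf g$. State $\mathsf z$ leads to $\mathsf g$, and $\mathsf g,\mathsf b$ are absorbing. The label is $\mathbf 1[s=\mathsf g]$.

Let $\mu_0$ be uniform on $\{\mathsf o,\mathsf g,\mathsf b\}\times\{0,1\}$, and put
$$\mu_1=\Big(1-\frac1{2n}\Big)\mu_0+\frac1{2n}\mathrm{Unif}(\{\mathsf z\}\times\{0,1\}).$$
The coverage claims follow from three facts: $d^\pi(\mathsf z,a)\le\eta/H=C\mu_1(\mathsf z,a)$; $\mu_1\ge1/12$ at the other pairs; and $\mu_0=1/6$ on its support. A policy that plays action $0$ at $\mathsf o$ stays in the support of $\mu_0$.

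At $\mathsf o$, action $1$ has label value at least $\gamma^2H\ge H/4$, and action $0$ has value zero. So regret at most $H/8$ forces $\hat\pi(1|\mathsf o)\ge1/2$.

Under $\mu_1$, no sample starts at $\mathsf z$ with probability at least $1/2$. Conditional on that event, the data have the same law as under $\mu_0$. Therefore, under $\mu_0$, the event $\hat\pi(1|\mathsf o)<1/2$ has probability at most $(1/4)/(1/2)=1/2$. On its complement,
$$\mathrm{Exit}(\hat\pi)=\gamma\eta\,\hat\pi(1|\mathsf o)\ge\frac{HC}{16n}.\qquad∎$$
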